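# Pruning the graph of the structured elastic net: a sharp logarithmic gap to the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured elastic net of Slawski, zu Castell and Tutz adds to the lasso a quadratic penalty derived from a graph with signed weights. We ask how close it can come to the minimax risk over coefficient vectors that are sparse and smooth on that graph. Consider least squares with $p$ orthonormal features and Gaussian noise. Using the given graph can cost a factor of order $p^{1/3}$. Yet every graph has a random subgraph on which the same estimator loses only a factor $O(\log p)$. The subgraph and the tuning depend on the sparsity, smoothness and noise level. The order is sharp: on some graphs, every choice of edges, weights and signs made independently of the data loses a factor of order $\log p$, even with oracle tuning. The upper bound also holds with probability $0.9$ for Gaussian designs, under a sample size condition. If smoothness is defined by a general quadratic form, every data-independent choice of penalties can lose a factor of order $p/\log p$.

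## 1. Introduction

Let $y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ matrix, $p\ge2$ and $\varepsilon\sim N(0,\sigma^2I)$. Suppose that the features are the vertices of a graph $G=(V,E)$ with nonzero real edge weights $w_{ij}$. Its *graph matrix* $L$ is the symmetric matrix defined by

$$\beta^\top L\beta=\sum_{\{i,j\}\in E}|w_{ij}|\,(\beta_i-\operatorname{sign}(w_{ij})\beta_j)^2 .$$

For positive weights this is the Laplacian. Extending the elastic net [Zou and Hastie (2005)], Slawski, zu Castell and Tutz (2010) proposed the *structured elastic net*

$$\widehat\beta\in\operatorname*{argmin}_\beta\ \|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\beta^\top\Lambda\beta. \tag{1}$$

They allow any positive semidefinite $\Lambda$ and recommend $\Lambda=L$. Their theory keeps $p$ fixed, and they leave open how the quadratic term interacts with the true coefficients. The vectors for which the method is designed form the class

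$$\Theta=\{\beta:\ \|\beta\|_0\le s,\ \beta^\top L\beta\le\rho^2\},\qquad s\in\{1,\dots,p\},\quad\rho>0. \tag{2}$$

Error bounds with growing $p$ were obtained for (1) by Li and Li (2010) and Hebiri and van de Geer (2011), and for related penalties by Li et al. (2020) and Tran, Wei and Donnat (2022). The bound of Hebiri and van de Geer, for instance, is of order $\sigma^2s\log p$ up to a restricted eigenvalue. Without sparsity, minimax rates are known on grids [Sadhanala, Wang and Tibshirani (2016)] and under spectral growth conditions [Kirichenko and van Zanten (2018)]. We know of no comparison of (1) with the minimax risk over (2) on arbitrary graphs, and of no lower bound that covers all graph matrices.

This paper gives both. For orthonormal design, the best graph matrix loses a factor of exact order $\log p$ on the worst graph. To attain this order it suffices to delete edges of $G$ at random and to keep only the signs of the remaining weights.

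Section 2 fixes the setting. Section 3 states the graph decomposition behind the upper bound, and Section 4 applies it. Section 5 contains the lower bounds for (1), and Section 6 a discussion. The proofs are collected in the supplement that follows.

## 2. Setting

### 2.1. Designs and risks

We consider two designs.

- **(O)** $X^\top X=I$. This includes the surface fitting problem of Slawski, zu Castell and Tutz.
- **(G)** The entries of $X$ are independent $N(0,1/n)$ variables, independent of $\varepsilon$.

The minimax risk is

$$R^*=\inf_{\widetilde\beta}\sup_{\beta^*\in\Theta}\mathrm E\|\widetilde\beta-\beta^*\|^2 .$$

Let $R^{\rm net}$ be the same infimum over estimators (1) in which $\Lambda$ is the graph matrix of *any* graph on $V$. The triple $(\Lambda,\lambda_1,\lambda_2)$ may depend on $(G,s,\rho,\sigma)$. It may also be random, independently of the data, and expectations then include this randomness. We allow $\lambda_1=\infty$, meaning $\widehat\beta=0$. The letters $c,C$ denote positive universal constants that may change from line to line.

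### 2.2. Dirichlet eigenvalues

For $A\subset V$, put

$$\mu(A)=\min\{\varphi^\top L\varphi:\ \operatorname{supp}\varphi\subset A,\ \|\varphi\|=1\},\qquad\mu(\emptyset)=\infty .$$

For $1\le k\le s$, let $\mu_k$ be the minimum of $\max_\ell\mu(A_\ell)$ over disjoint sets $A_1,\dots,A_k$ of size at most $s/k$ each. With $\rho^2/0=\infty$, define

$$r=\max_{1\le k\le s}\min\{k\sigma^2,\ \rho^2/\mu_k\}. \tag{3}$$

On a path with unit weights and $s<p$, one has $\mu_k\asymp(k/s)^2$. Hence $r\asymp(\sigma^2s\rho)^{2/3}$ for $\sigma/s\le\rho\le\sigma\sqrt s$.

## 3. Pruning

A *pruning* $H$ of $G$ keeps all vertices and some edges, and replaces each remaining weight by its sign. Write $L_H$ for its graph matrix.

A component $B$ of $H$ is *balanced* if some $u_B\in\{\pm1\}^B$, extended by zero, satisfies $L_Hu_B=0$. Taking one such vector for each balanced component gives an orthogonal basis of $\ker L_H$. Let $\Pi_H$ be the orthogonal projection onto this kernel.

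**Theorem 1.** *For every $G$ and every $\tau>0$, there is a random pruning $H$ such that every balanced component $B$ of $H$ has $\mu(B)\le\tau$, and*

$$\mathrm E(I-\Pi_H)\preceq \frac{C\log p}{\tau}\,L .$$

Here $\mu$ is computed in $G$. For positive weights, each component may be replaced by a spanning tree, so that $H$ is a forest.

The closest construction we know is the random spanning forest of Avena and Gaudillière (2018), which Pilavcı et al. (2021) use for denoising. It has $\mathrm E\Pi=q(qI+L)^{-1}$, and so $\mathrm E(I-\Pi)\preceq L/q$. Its trees, however, can have large Dirichlet eigenvalues. The condition $\mu(B)\le\tau$ ensures that every degree of freedom left by the pruning also supports a smooth signal. For other approaches to coarsening, see Loukas (2019).

Theorem 1 needs the randomness. Take a star with unit weights, $p\ge3$ and $\tau=p/2$. The center must share its component with a leaf. The indicator $\beta$ of that leaf has $\beta^\top L\beta=1$ and $\|(I-\Pi_H)\beta\|^2\ge1/2$.

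## 4. Risk bounds

Put $k=\lfloor r/\sigma^2\rfloor+1$. If $r<\sigma^2$, take $\lambda_1=\infty$. Otherwise, draw $H$ from Theorem 1 with $\tau=\rho^2/(2r)$, and use (1) with

$$\Lambda=L_H,\qquad\lambda_1=C_*\sigma\sqrt{k\log p/s},\qquad\lambda_2\ge4p^3, \tag{4}$$

where $C_*$ is a suitable universal constant.

**Theorem 2.** *The following hold for every $G,s,\rho$ and $\sigma$.*

*(a) Under (O) or (G), $R^*\ge r/14$. Moreover, for every estimator there is a $\beta^*\in\Theta$ at which its squared error is at least $r/28$ with probability at least $1/14$.*

*(b) Under (O), the estimator above satisfies $\sup_{\beta^*\in\Theta}\mathrm E\|\widehat\beta-\beta^*\|^2\le Cr\log p$.*

*(c) Under (G), if $n\ge Ck\log p$, then for each $\beta^*\in\Theta$ it satisfies $\|\widehat\beta-\beta^*\|^2\le Cr\log p$ with probability at least $0.9$.*

Part (c) can allow far fewer observations than active features. On the path with $s<p$ and $\rho^2=\sigma^2/s$, it requires $n\ge Cs^{1/3}\log p$.

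Since $\lambda_2$ is large, the estimator is essentially a lasso on clusters of features, as in Bühlmann et al. (2013). Here the clusters come from the graph and not from the design.

## 5. Limitations

Throughout this section the design is (O).

### 5.1. The given graph

Changing $\Lambda$ can be necessary. The reason is the classical saturation of Tikhonov regularization.

**Proposition 1.** *For even $p$ and $s=p$, there are a graph with positive weights and a $\rho$ such that $R^*\le4\sigma^2$ and the following holds. For $\Lambda=L$ and some $\beta^*\in\Theta$,*

$$\inf_{\lambda_1,\lambda_2\ge0}\|\widehat\beta-\beta^*\|^2\ge\sigma^2p^{1/3}/16$$

*with probability tending to one as $p\to\infty$.*

### 5.2. All graph matrices

**Theorem 3.** *For every sufficiently large $p$, there are a graph with unit weights, an $s\le\sqrt p$ and a $\rho$ with the following property. For every graph matrix $\Lambda$ on $V$, fixed or random and independent of the data,*

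$$\sup_{\beta^*\in\Theta}\mathrm E\inf_{\lambda_1,\lambda_2\ge0}\|\widehat\beta-\beta^*\|^2\ge cR^*\log p .$$

The infimum is inside the expectation, so the bound covers every data-driven choice of $\lambda_1$ and $\lambda_2$. Theorems 2 and 3 give our main conclusion.

**Corollary 1.** *Under (O), for every sufficiently large $p$,*

$$c\log p\le\sup_{G,s,\rho,\sigma}\frac{R^{\rm net}}{R^*}\le C\log p .$$

### 5.3. General quadratic forms

Theorem 2 has no analog for general quadratic constraints, even if the $\ell^1$-penalty may be weighted.

**Proposition 2.** *Let $p\ge16$ be a power of two. There is a positive semidefinite $Q$ such that the class $\{\beta:\|\beta\|_0\le p/2,\ \beta^\top Q\beta=0\}$ has minimax risk at most $C\sigma^2\log p$, whereas the minimizer of*

$$\|y-X\beta\|^2+2\sum_j\omega_j|\beta_j|+\beta^\top\Lambda\beta$$

*has maximal risk at least $c\sigma^2p$. This holds for all $\omega\in[0,\infty)^p$ and all $\Lambda\succeq0$, fixed or random and independent of the data.*

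## 6. Discussion

The graph that describes the coefficients need not be the right graph to put in the penalty. In the worst case over graphs, pruning does as well, up to a constant, as any combination of new edges, weights and signs.

Our results concern estimation under squared loss, and say nothing about exact selection. The law of $H$ comes from a minimax argument and uses $s$, $\rho$ and $\sigma$. We have not studied the cost of sampling it, or adaptation to these parameters. It also remains open whether positive semidefinite matrices that are not graph matrices can remove the logarithm on every graph.

## Supplement: proofs

### A. Proof of Theorem 1

For $f:V\to\mathbb R^m$, viewed as a matrix with rows $f_i$, write $\mathcal E(f)=\operatorname{tr}(f^\top Lf)$. We construct a good pruning for each fixed $f$. Lemma 1 supplies connected cores on which $f$ varies little, and Lemma 2 attaches the remaining vertices to them.

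The ingredients have precedents. Random localization of a vector embedding appears in Raghavendra, Steurer and Tetali (2010) and Lee, Oveis Gharan and Trevisan (2014). Turning flows into random paths is standard [Lyons and Peres (2016)]. Obtaining a random subgraph by duality follows Alon et al. (1995).

In both lemmas, the graph has $p$ vertices and **positive** weights, $a>0$, and $\mathcal E(f)>0$. Put

$$\Gamma_i=\mathcal E(f)/p+\sum_jw_{ij}\|f_i-f_j\|^2,\qquad g=a(L+aI)^{-1}\Gamma .$$

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $g>0$. Also $\sum_ig_i=\sum_i\Gamma_i=3\mathcal E(f)$.

**Lemma 1.** *If $U\subset V$ and $\mu(U)\le a$, there are a connected set $A\subset U$ and a center $z_A\in\mathbb R^m$ such that $\mu(A)\le C_1a$ and*

$$\|f_i-z_A\|^2\le \frac{C\log p}{a}\,g_i\qquad(i\in A). \tag{5}$$

*Here $C_1$ is universal, and $g$ varies on $A$ by a factor of at most $e^2$.*

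*Proof.* Choose a unit vector $\varphi\ge0$ supported in $U$ with $\mathcal E(\varphi)\le a$. For each edge put

$$m_{ij}=\min(\varphi_i,\varphi_j),\qquad d_{ij}=1-\frac{\min(g_i,g_j)}{\max(g_i,g_j)},\qquad \delta_{ij}^2=d_{ij}^2+\frac{a\|f_i-f_j\|^2}{\min(g_i,g_j)} .$$

If $g_i\ge g_j$, then with $d=d_{ij}$,

$$(g_i-g_j)\Big(\frac{\varphi_i^2}{g_i}-\frac{\varphi_j^2}{g_j}\Big)\le d(\varphi_i^2-\varphi_j^2)-d^2\varphi_j^2\le3(\varphi_i-\varphi_j)^2-\tfrac12d^2\varphi_j^2 .$$

Summed over the edges, the left side equals $\sum_i\varphi_i^2(Lg)_i/g_i=a\sum_i\varphi_i^2\Gamma_i/g_i-a$. Therefore

$$\sum_Ew_{ij}m_{ij}^2\delta_{ij}^2\le8a. \tag{6}$$

We now define cutoff functions. For $\ell\in\mathbb Z$, let $\zeta_\ell(i)=(1-|\log g_i-\ell|)_+$. Then

$$\tfrac12\le\sum_\ell\zeta_\ell(i)^2\le1,\qquad\sum_\ell(\zeta_\ell(i)-\zeta_\ell(j))^2\le\min\{2,\,4\log^2(g_i/g_j)\}\le16d_{ij}^2 .$$

Put $F^\ell=(ae^{-\ell})^{1/2}f$. Let $\pi_\ell(z)$ be the point of $\{F^\ell_j:j\in V\}$ nearest to $z$, with ties broken in a fixed order. Let $\gamma$ be the standard normal density on $\mathbb R^m$. Put $b=\sqrt{8\log(2p)}$ and $\eta(t)=\min\{1,(b+1-t)_+\}$. Define

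$$\chi_{\ell,z}(i)=\zeta_\ell(i)\,\sqrt{\gamma(z-F_i^\ell)}\ \eta\big(\|F_i^\ell-\pi_\ell(z)\|\big),$$

and write $\int$ for $\sum_\ell\int dz$.

If $z\sim N(F_i^\ell,I)$, then $\pi_\ell(z)=F_j^\ell$ has probability at most $\exp(-\|F_i^\ell-F_j^\ell\|^2/8)$. By a union bound, the factor $\eta$ equals one with probability at least $1/2$. Thus

$$\tfrac14\le\int\chi(i)^2\le1 .$$

Next,

$$\int_{\mathbb R^m}\big(\sqrt{\gamma(z-x)}-\sqrt{\gamma(z-x')}\big)^2dz=2\big(1-e^{-\|x-x'\|^2/8}\big)\le\|x-x'\|^2/4 .$$

The function $\eta$ is 1-Lipschitz, and $e^{-\ell}\le e/g_i$ whenever $\zeta_\ell(i)>0$. Hence

$$\int(\chi(i)-\chi(j))^2\le\tfrac92\sum_\ell\zeta_\ell(i)^2\|F_i^\ell-F_j^\ell\|^2+32d_{ij}^2\le32\delta_{ij}^2 .$$

When $\varphi_i\ge\varphi_j$, write $\varphi_i\chi(i)-\varphi_j\chi(j)=m_{ij}(\chi(i)-\chi(j))+(\varphi_i-\varphi_j)\chi(i)$. Together with (6), this gives

$$\int\mathcal E(\varphi\chi)\le514a,\qquad\int\|\varphi\chi\|^2\ge\tfrac14 .$$

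So some nonzero $\varphi\chi_{\ell,z}$ has Rayleigh quotient at most $C_1a$, with $C_1=2056$. One connected component $A$ of its support then has $\mu(A)\le C_1a$. On this support, $|\log g_i-\ell|<1$ and $\|F_i^\ell-\pi_\ell(z)\|\le b+1$. Take $z_A=(e^\ell/a)^{1/2}\pi_\ell(z)$. ∎

**Lemma 2.** *Let $\mu(U)>a$ and $W=V\setminus U$. There is a Markov chain that moves along edges, is absorbed in $W$, and strictly decreases a function $v$ at each step within $U$. Its absorption point $o(i)$, when started at $i$, satisfies*

$$\sum_i\mathrm E\|f_i-f_{o(i)}\|^2\le\frac{C\log p}{a}\,\mathcal E(f),\qquad\sum_i\mathrm E\,g_{o(i)}\le C\mathcal E(f). \tag{7}$$

*The chain and $v$ are invariant under every automorphism of the weighted graph that preserves $U$.*

*Proof.* We may assume that $U\ne\emptyset$. Let $h=1$ on $W$ and $(L+aI)h=0$ on $U$. The maximum principle gives $0\le h\le1$. Put $q=1-h$, and $\kappa_i=q_i\sum_{j\in W}w_{ij}$ for $i\in U$. Let $L^\circ$ and $\mathcal E^\circ$ refer to the graph induced on $U$. On $U$ we have

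$$Lq=ah,\qquad L^\circ h=\kappa-ah .$$

*Step 1: a spectral bound.* For $\psi$ on $U$, put $S=\mathcal E^\circ(\psi)+\sum_i\kappa_i\psi_i^2$. We use the ground state identity

$$\mathcal E(u\psi)=\sum_i\psi_i^2u_i(Lu)_i+\sum_Ew_{ij}u_iu_j(\psi_i-\psi_j)^2 .$$

On the induced graph, with $u=h$, it gives $a\|h\psi\|^2\le S$. On the full graph, with $u=q$, it gives

$$a\|q\psi\|^2\le\mathcal E(q\psi)\le a\langle q\psi,h\psi\rangle+S\le\tfrac a2\|q\psi\|^2+\tfrac32S .$$

So $a\|q\psi\|^2\le3S$, and hence $a\|\psi\|^2\le8S$. With $\theta=a/16$, this means that

$$M:=L^\circ+\operatorname{diag}\kappa-\theta I\succeq\theta I .$$

*Step 2: a flow.* Let $u=\theta M^{-1}\mathbf 1$, so that $0\le u_i\le\sqrt p$. Put $v=\log(1+u)$. By concavity of the logarithm,

$$(L^\circ v)_i\ge\frac{(L^\circ u)_i}{1+u_i}=\theta-\frac{\kappa_iu_i}{1+u_i}\ge\theta-\kappa_i .$$

For $i\in U$, define

$$J_{ij}=w_{ij}(v_i-v_j)_+/\theta\quad(j\in U),\qquad J_{ij}=w_{ij}q_i/\theta\quad(j\in W).$$

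At each $i\in U$, outflow minus inflow equals $(L^\circ v+\kappa)_i/\theta\ge1$. Let the chain move from $i$ to $j$ with probability proportional to $J_{ij}$. The construction has the stated invariance.

Start one path at each vertex of $U$. By induction in decreasing order of $v$, the expected number of paths visiting $i$ is at most one plus the inflow at $i$, and hence at most the outflow. So the expected number of paths using the step $i\to j$ is at most $J_{ij}$.

*Step 3: the costs.* Along any path,

$$\sum J_{ij}/w_{ij}\le t:=\{1+\log(1+\sqrt p)\}/\theta .$$

By the Cauchy–Schwarz inequality, the squared change of $f$ along the path is at most $t\sum w_{ij}\|f_i-f_j\|^2/J_{ij}$, summed over its steps. Each edge carries flow in at most one direction. Summing over the paths and taking expectations therefore gives at most $t\mathcal E(f)$. This is the first bound in (7).

The expected number of these paths that end at $j\in W$ is at most

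$$\sum_iw_{ij}q_i/\theta=(Lh)_j/\theta\le((L+aI)h)_j/\theta .$$

Since $(L+aI)h$ vanishes on $U$,

$$\sum_{i\in U}\mathrm E\,g_{o(i)}\le\langle(L+aI)h,g\rangle/\theta=16\langle h,\Gamma\rangle\le48\mathcal E(f).$$

Starting points in $W$ add at most $\sum_ig_i=3\mathcal E(f)$. ∎

*Proof of Theorem 1.* Now let $G$ have signed weights. Call a pruning *admissible* if each of its balanced components has $\mu\le\tau$. It suffices to find, for each $f$, an admissible $H$ with

$$\|(I-\Pi_H)f\|_F^2\le C\tau^{-1}\log p\ \mathcal E(f). \tag{8}$$

Indeed, every $Z\succeq0$ with trace one is of the form $ff^\top$. The minimax theorem, applied to the payoff $\operatorname{tr}\{Z(I-\Pi_H-C\tau^{-1}\log p\,L)\}$ and the finitely many admissible $H$, then yields the required law.

If $\mathcal E(f)=0$, keeping all edges proves (8). Otherwise we pass to the double cover. Its vertices are $(i,t)$ with $i\in V$ and $t=\pm1$. It joins $(i,t)$ to $(j,t\operatorname{sign}w_{ij})$ with weight $|w_{ij}|$. Let $\iota$ be the automorphism that flips $t$. Functions on $V$ correspond to odd functions on the cover through $\tilde f(i,t)=tf_i$. This doubles both the energy and the squared norm.

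Apply the lemmas to the cover and $\tilde f$, with $a=\tau/(2C_1)$. The function $g$ is $\iota$-invariant. Start with $U$ equal to all vertices of the cover. While $\mu(U)\le a$ there, take $A$ from Lemma 1 and remove $A\cup\iota A$ from $U$. There are two cases.

- If $A$ and $\iota A$ are disjoint, call both *cores*, with centers $z_A$ and $-z_A$.
- Otherwise call the connected set $A\cup\iota A$ a single core, with center $0$. Some vertex $x$ has $x,\iota x\in A$, and $2\|z_A\|\le\|z_A-\tilde f_x\|+\|z_A+\tilde f_x\|$. Since $g$ varies by a bounded factor on $A$, (5) holds for the new center with a larger $C$.

When the process stops, apply Lemma 2. Independently for one vertex in each pair $\{x,\iota x\}\subset U$, draw a parent from the transition law. Give the other vertex the mirrored parent. Because $v$ is $\iota$-invariant and strictly decreasing along parents within $U$, following parents uses each draw at most once. Each such path therefore has the law of the chain.

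The edges inside cores and the parent edges form an $\iota$-invariant set. They are thus the double cover of a pruning $H$. Each component of this cover contains exactly one core.

A balanced component $B$ of $H$ lifts to two components exchanged by $\iota$. One of them supports a unit vector $\varphi$ with energy at most $C_1a$ in the full cover. The odd function $\varphi-\varphi\circ\iota$ shows that $\mu(B)\le2C_1a=\tau$. So $H$ is always admissible.

Finally, assign to each vertex the center of the core in its component. This function is odd and constant on components, so its coordinates correspond to elements of $\ker L_H$. By (5) and (7), its expected squared distance from $\tilde f$ is at most $Ca^{-1}\log p\ \mathcal E(f)$. Some realization therefore satisfies (8). ∎

### B. Proof of Theorem 2

From here on we rescale so that $\sigma=1$.

**Part (a).** We use Assouad's method. In this part only, let $k$ attain the maximum in (3). Take unit vectors $\varphi_1,\dots,\varphi_k$ with disjoint supports of size at most $s/k$ and with energies at most $\mu_k$. For $t\in\{\pm1\}^k$, put

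$$\beta_t=\sqrt{r/(2k)}\sum_\ell t_\ell\varphi_\ell .$$

Each edge meets at most two of the supports. So $\beta_t^\top L\beta_t\le r\mu_k\le\rho^2$, and $\beta_t\in\Theta$.

Under either design, flipping one sign gives Kullback–Leibler divergence $r/k\le1$. Let $t$ be uniform. By Pinsker's inequality, $\operatorname{sign}\langle\widetilde\beta,\varphi_\ell\rangle\ne t_\ell$ with probability at least $(1-2^{-1/2})/2>1/7$. The fraction of wrong signs thus has mean at least $1/7$, and is at least $1/14$ with probability at least $1/14$. The squared error is at least $r/2$ times this fraction.

**Preparation for (b) and (c).** If $r<1$, then (3) gives $\rho^2/\mu_1\le r$. Every $\beta^*\in\Theta$ then has $\|\beta^*\|^2\le r$, so $\widehat\beta=0$ suffices.

Now let $r\ge1$, so that $r<k\le2r$. Put

$$D=k\log p,\qquad\alpha=\sqrt{2D/s},\qquad\Pi=\Pi_H .$$

Call a balanced component *small* if its size is at most $s/k$. There are fewer than $k$ small components. This is trivial if $k>s$, and otherwise follows from $\mu_k\ge\rho^2/r>\tau$.

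*Approximation.* Let $\bar\beta$ equal $\Pi\beta^*$ on each balanced component in which at least half of the entries of $\beta^*$ are nonzero, and zero elsewhere. Then $L_H\bar\beta=0$ and $\|\bar\beta\|_0\le2s$. On every other component, $\Pi$ retains at most half of the squared norm of $\beta^*$, by the Cauchy–Schwarz inequality. Hence Theorem 1 gives

$$\mathrm E\|\beta^*-\bar\beta\|^2\le2\,\mathrm E\|(I-\Pi)\beta^*\|^2\le CD. \tag{9}$$

*Noise.* Fix $H$, and let $\xi\sim N(0,I_p)$. Expand $\Pi\xi$ in the orthonormal basis $u_B/\sqrt{|B|}$. Form $\xi_2$ by dropping the small components and clipping the other coefficients at $\pm\sqrt{2\log p}$. Put $\xi_1=\Pi\xi-\xi_2$ and $\xi_3=(I-\Pi)\xi$. A standard normal $Z$ has $\mathrm E(|Z|-t)_+^2\le e^{-t^2/2}$, so

$$\mathrm E\|\xi_1\|^2\le k,\qquad\|\xi_2\|_\infty\le\alpha,\qquad\mathrm E\|\xi_3\|^2\le p. \tag{10}$$

*Basic inequality.* The nonzero Laplacian eigenvalues of a graph with unit weights and $2p$ vertices are at least $(2p)^{-2}$. Applied to the double cover of $H$, this gives $\lambda_2L_H\succeq p(I-\Pi)$.

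Put $\Delta=\widehat\beta-\bar\beta$. We have $\|\bar\beta\|_1-\|\widehat\beta\|_1\le2\sqrt{2s}\|\Delta\|-\|\Delta\|_1$. The optimality condition for (1) therefore yields

$$\begin{aligned}&\|X\Delta\|^2+p\|(I-\Pi)\Delta\|^2+\tfrac{\lambda_1}2\|\Delta\|_1\\&\qquad\le\|X(\beta^*-\bar\beta)\|\,\|X\Delta\|+\langle X^\top\varepsilon,\Delta\rangle+\lambda_1\sqrt{2s}\,\|\Delta\|.\end{aligned} \tag{11}$$

Choose $C_*$ in (4) so that $\lambda_1=4C_0\alpha$, where $C_0\ge1$ is the constant fixed in part (c).

**Part (b).** Here $\xi=X^\top\varepsilon$ is standard normal. The $\ell^1$-term in (11) absorbs $\langle\xi_2,\Delta\rangle$. Also $\langle\xi_3,\Delta\rangle\le p\|(I-\Pi)\Delta\|^2+\|\xi_3\|^2/(4p)$. Hence

$$\|\Delta\|^2\le\big(\|\beta^*-\bar\beta\|+\|\xi_1\|+C\sqrt D\big)\|\Delta\|+\|\xi_3\|^2/(4p).$$

Now (9) and (10) give $\mathrm E\|\widehat\beta-\beta^*\|^2\le CD$.

**Part (c).** Define the norm

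$$N(x)=\sqrt k\|x\|+\alpha\|x\|_1+\sqrt p\,\|(I-\Pi)x\|,$$

and let $\mathcal B$ be its unit ball. By (10), $\mathrm E\sup_{x\in\mathcal B}|\langle\xi,x\rangle|\le3$. The same bound holds for $X^\top\varepsilon$, which has the law of $\|\varepsilon\|\xi/\sqrt n$ with $\xi$ independent of $\varepsilon$.

The matrix deviation inequality [Liaw et al. (2017)] states that, for every bounded set $\mathcal B$,

$$\mathrm E\sup_{x\in\mathcal B}\big|\|Xx\|-\|x\|\big|\le Cn^{-1/2}\,\mathrm E\sup_{x\in\mathcal B}|\langle\xi,x\rangle| .$$

By (9) and Markov's inequality, there is a universal $C_0\ge1$ such that, with probability at least $0.9$,

$$\|\beta^*-\bar\beta\|^2+\|X(\beta^*-\bar\beta)\|^2\le C_0D$$

and, for all $x$,

$$\langle X^\top\varepsilon,x\rangle\le C_0N(x),\qquad\|x\|\le\|Xx\|+C_0N(x)/\sqrt n .$$

On this event, (11) gives $\|X\Delta\|^2+N(\Delta)\le C(D+\sqrt D\|\Delta\|)$. Consequently

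$$\|\Delta\|\le C(D+\sqrt D\|\Delta\|)^{1/2}+C(D+\sqrt D\|\Delta\|)/\sqrt n .$$

If $n/D$ exceeds a large enough constant, this forces $\|\Delta\|^2\le CD$. ∎

### C. Proof of Proposition 1

Under (O), the statistic $X^\top y\sim N(\beta^*,I)$ is sufficient and determines the penalized estimators. From here on we may therefore take $X=I$.

Put $b=p^{1/3}$. Split the complete graph into two equal halves, with weight $1$ within each half and weight $1/b$ between them. Let $u$ be the unit contrast between the halves. The eigenvalues of $L$ are $0$ on $\mathbf 1$, $p/b$ on $u$, and $(1+1/b)p/2$ on the remaining space. For $\rho^2=p$, projection onto $\operatorname{span}(\mathbf 1,u)$ has risk at most $4$.

Take $\beta^*=\sqrt b\,(2\cdot\mathbf 1+u)\in\Theta$. If some $\widehat\beta_i\le0$, the squared error is at least $b$. Otherwise

$$\widehat\beta=(I+\lambda_2L)^{-1}(y-\lambda_1\mathbf 1/2).$$

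With probability tending to one, $|\langle\varepsilon,u\rangle|\le\sqrt b/2$ and the noise in the remaining space has squared norm at least $p/2$. On this event there are two cases.

- If $\lambda_2p/b\ge1$, then $\langle\widehat\beta,u\rangle\le3\sqrt b/4$, and the squared error is at least $b/16$.
- If $\lambda_2p/b<1$, the remaining space contributes at least $(p/2)/(2b)^2=b/8$. ∎

### D. Proof of Theorem 3

Choose $d$ with $4^d\le p<4^{d+1}$. Let $G$ be the disjoint union of the cube $\{\pm1\}^d$ and a complete graph on the other vertices. Put $s=2^d$ and $\rho^2=e^{d/8}/2$. All estimates below are for large $d$.

*Step 1: the minimax risk.* The cube has eigenvalues $2j$ with multiplicities $\binom dj$. Project $y$ onto the eigenvectors of $L$ with eigenvalue at most $d/25$. Since $\sum_{j\le d/50}\binom dj\le e^{d/10}$,

$$R^*\le1+e^{d/10}+25\rho^2/d\le26\rho^2/d. \tag{12}$$

*Step 2: fixed tuning.* Let $P$ project onto the span of the $N=\binom d2$ functions $x\mapsto x_ix_j$ on the cube, extended by zero. Use the prior

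$$\beta^*=bP\xi,\qquad\xi\sim N(0,I),\qquad b^2N=\rho^2/8 .$$

Then $\beta^{*\top}L\beta^*=4b^2\|P\xi\|^2$, so $\beta^*\in\Theta$ with probability tending to one.

Fix $\Lambda,\lambda_1,\lambda_2$, and write $\widehat\beta=T(y)$. As a proximal map, $T$ is 1-Lipschitz in $\ell^2$. It is also 1-Lipschitz in $\ell^\infty$. To see this, use the optimality condition

$$y=(I+\lambda_2\Lambda)T(y)+z,\qquad z\in\tfrac{\lambda_1}2\,\partial\|\cdot\|_1(T(y)). \tag{13}$$

Let $\Delta=T(y)-T(y')$, and let $i$ maximize $|\Delta_i|$. Diagonal dominance gives $\Delta_i(\Lambda\Delta)_i\ge0$, and monotonicity gives $\Delta_i(z_i-z_i')\ge0$. So $|\Delta_i|\le|y_i-y_i'|$.

Each row of the expected Jacobian $K=\mathrm E\nabla T(y)$ therefore has $\ell^1$-norm at most one. Write $\Psi=T(y)-\beta^*$. Gaussian integration by parts gives $\mathrm E\Psi\varepsilon^\top=K$ and $\mathrm E\Psi\xi^\top=b(K-I)P$. By Bessel's inequality,

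$$\mathrm E\|\Psi\|^2\ge\|K\|_F^2+b^2\|(I-K)P\|_F^2. \tag{14}$$

On the cube, $P_{xx'}=(\langle x,x'\rangle^2-d)/(2s)$. If $|\langle x,x'\rangle|\le d/2$, then $|P_{xx'}|\le d^2/(8s)$. By Hoeffding's inequality there are at most $2s^2e^{-d/8}$ other pairs, and for these $|P_{xx'}|\le N/s$. Hence

$$\operatorname{tr}(KP)\le d^2/8+\sqrt2\,Ne^{-d/16}\|K\|_F .$$

If $\|K\|_F^2\le\rho^2/32$, the right side is at most $N/2$. In that case

$$\|(I-K)P\|_F^2\ge(N-\operatorname{tr}KP)^2/N\ge N/4 .$$

In either case, (14) gives $\mathrm E\|\Psi\|^2\ge\rho^2/32$.

Since $b\ge1$, the function $\|\Psi\|$ is $3b$-Lipschitz in $(\xi,\varepsilon)$. Its variance is thus at most $9\rho^2/(8N)$, and its mean is at least $\rho/6$. Gaussian concentration gives

$$\mathrm P(\|\Psi\|\le\rho/7)\le e^{-cd^2}. \tag{15}$$

*Step 3: all tunings at once.* With probability tending to one, $\|y\|\le p$. On this event $T(y)=0$ for $\lambda_1\ge2p$, so we may restrict attention to $\lambda_1\le2p$.

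Put $\delta=p^{-4}$. By (13) and monotonicity of the subdifferential, changing $\lambda_1$ by at most $\delta$ changes $T(y)$ by at most $\delta\sqrt p$.

Next let $M=(I+\lambda_2\Lambda)^{-1}$, so that $0\prec M\preceq I$. By (13), $T(y)=M(y-z)$, where $z$ minimizes

$$\Phi(z)=(y-z)^\top M(y-z)\quad\text{over}\quad\|z\|_\infty\le\lambda_1/2 .$$

On this set, $\|y-z\|\le2p^{3/2}$. Suppose that another value of $\lambda_2$ gives $M'$ and $z'$, with $\|M-M'\|_{\rm op}\le\delta$. Optimality of $z$ and of $z'$ gives

$$\|M(z-z')\|^2\le(z-z')^\top M(z-z')\le\Phi(z')-\Phi(z)\le8\delta p^3 .$$

So $T(y)$ changes by at most $\sqrt{8\delta p^3}+2\delta p^{3/2}=o(1)$.

As $\lambda_2$ grows, $M$ decreases in the semidefinite order, and its trace stays in $(0,p]$. Hence $\|M-M'\|_{\rm op}\le|\operatorname{tr}M-\operatorname{tr}M'|$. It follows that a set of at most $p^{11}$ pairs $(\lambda_1,\lambda_2)$, depending only on $\Lambda$, approximates every $T(y)$ within distance $1$.

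Since $p^{11}=e^{O(d)}$, we may take a union bound in (15). With probability at least $1/2$, both $\beta^*\in\Theta$ and $\inf_{\lambda_1,\lambda_2}\|\Psi\|\ge\rho/8$. The prior does not depend on $\Lambda$, so this remains true for random $\Lambda$. The supremum in the theorem is thus at least $\rho^2/128$. Comparison with (12) finishes the proof. ∎

### E. Proof of Proposition 2

Identify the coordinates with the vertices of a cube, and put $m=p/8$. Let $S_1,\dots,S_m$ be the level sets of $m/2$ distinct nonconstant characters, with $S_2=S_1^c$. Each set has size $p/2$, and the union of any two has size at least $3p/4$.

Let $\varphi_\ell$ be supported on $S_\ell$. Choose the nonzero entries of all these vectors in $[1,2]$, algebraically independent over $\mathbb Q$. Let $P$ project onto their span, and put $Q=I-P$.

*The class.* Consider a combination of $j\ge2$ of the vectors with nonzero coefficients, one of which is normalized to one. Each zero of the combination within the union of their supports expresses one entry rationally through the other entries at that coordinate and the $j-1$ free coefficients. Counting transcendence degrees shows that there are at most $j-1$ such zeros.

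The combination thus has at least $3p/4-m>p/2$ nonzero entries. So $P$ has rank $m$, and the class consists of the $m$ lines $\mathbb R\varphi_\ell$.

For least squares over these lines, the error lies in a plane spanned by two of them. Its norm is at most twice that of the projection of $\varepsilon$ onto this plane. There are at most $m^2$ such planes, so the risk is at most $C\log p$.

*The penalized estimator.* Fix $(\Lambda,\omega)$. Let $R_\ell$ be the lower limit of the risk at $t\varphi_\ell$ as $t\to\infty$. We show that either some $R_\ell$ is infinite or $R_1+R_2\ge p/1024$. By Fatou's lemma, this also settles the case of random $(\Lambda,\omega)$.

Suppose that all $R_\ell$ are finite. The optimality condition reads

$$y-\widehat\beta=\Lambda\widehat\beta+z,$$

where $|z_j|\le\omega_j$, and $z_j=\omega_j$ if $\widehat\beta_j>0$. Along a sequence $t\to\infty$ with bounded risk, it shows that $t\Lambda\varphi_\ell$ stays bounded. Hence $\Lambda\varphi_\ell=0$ for all $\ell$, and

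$$P(\widehat\beta-\beta^*)=P\varepsilon-Pz. \tag{16}$$

We may assume that $S_1$ carries at least half of $\|\omega\|_1$. Take $\beta^*=t\varphi_1$ along a sequence attaining $R_1$.

First take the expected inner product of (16) with $P\varepsilon$. Since $\mathrm E|(P\varepsilon)_j|\le1$, the Cauchy–Schwarz inequality gives

$$\sqrt{mR_1}\ge m-\|\omega\|_1 .$$

Next take the expected inner product with $\varphi_1$. With probability tending to one, $z=\omega$ on $S_1$. Since $\|\varphi_1\|^2\le2p$,

$$\sqrt{2pR_1}\ge\|\omega\|_1/2 .$$

Together these give $m\le4\sqrt{pR_1}$, that is, $R_1\ge p/1024$. ∎

## References

- Alon, N., Karp, R., Peleg, D. and West, D. (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.* **24**.
- Avena, L. and Gaudillière, A. (2018). Two applications of random spanning forests. *J. Theoret. Probab.* **31**.
- Bühlmann, P., Rütimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: Clustering and sparse estimation. *J. Statist. Plann. Inference* **143**.
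- Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* **5**.
- Kirichenko, A. and van Zanten, H. (2018). Minimax lower bounds for function estimation on graphs. *Electron. J. Stat.* **12**.
- Lee, J. R., Oveis Gharan, S. and Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* **61**.
- Li, C. and Li, H. (2010). Variable selection and regression analysis for graph-structured covariates with an application to genomics. *Ann. Appl. Stat.* **4**.
- Li, Y., Mark, B., Raskutti, G., Willett, R., Song, H. and Neiman, D. (2020). Graph-based regularization for regression problems with alignment and highly correlated designs. *SIAM J. Math. Data Sci.* **2**.
- Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.
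- Loukas, A. (2019). Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.* **20**.
- Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge Univ. Press.
- Pilavcı, Y. Y., Amblard, P.-O., Barthelmé, S. and Tremblay, N. (2021). Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.
- Raghavendra, P., Steurer, D. and Tetali, P. (2010). Approximations for the isoperimetric and spectral profile of graphs and related parameters. In *Proc. STOC*.
- Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.
- Slawski, M., zu Castell, W. and Tutz, G. (2010). Feature selection guided by structural information. *Ann. Appl. Stat.* **4** 1056–1080.
- Tran, H., Wei, S. and Donnat, C. (2022). The Generalized Elastic Net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.
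- Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. Ser. B* **67** 301–320.
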